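# Nearly minimax subsample bootstraps for high-dimensional, locally generated spatial data with irregular spacing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the distribution of a high-dimensional spatial sample mean can be estimated over rectangles. The sites are arbitrary points in a cube of side $\lambda$ in $\mathbb R^d$, subject to a bound on crowding. The field has sub-exponential coordinates, is generated locally from independent innovations, and may be nonstationary. The normalized mean has variances bounded below, but its covariance may be singular. If the logarithms of the dimension and sample size are polylogarithmic in $\lambda$, the minimax error is $\lambda^{-1/2}$ for $d=1$, $\lambda^{-1}$ for $d=2,3$, and $\lambda^{-d/4}$ for $d\ge4$, up to factors $\lambda^{o(1)}$. A multiscale subsample bootstrap attains these rates, at superpolynomial computational cost. Over the same class, no bootstrap with data-independent weights can beat $\lambda^{-d/(d+2)}$. Tapered versions of the bootstraps of Li and Zhang (2026) attain that rate up to logarithms, also under sufficiently fast polynomial $\beta$-mixing. They also improve the bound of Li and Zhang under those authors' own assumptions.

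*Key words and phrases:* Bootstrap, Gaussian comparison, high-dimensional inference, irregularly spaced spatial data, minimax rate, subsampling.

## 1. Introduction

Monitoring networks record many variables at scattered sites. Simultaneous inference on the means of these variables requires the joint distribution of the sample mean. That distribution depends on the layout of the sites and on an unknown dependence structure, and it is usually estimated by a bootstrap.

In fixed dimension, spatial bootstraps were studied by Lahiri and Zhu (2006) and Conley et al. (2023). Kurisu et al. (2024) treated polynomially growing dimension, for approximately stationary fields observed at i.i.d. sites. Li and Zhang (2026) introduced the spatial multiplier subsample bootstrap (SMSB) and the spatial empirical subsample bootstrap (SESB). Their Theorem 2 bounds the error over rectangles by

$$O\big(n^{-c_1/4}+n^{-(c_2/6)\wedge\varsigma}+\mathcal W\big).\tag{1.1}$$

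Here $c_1,c_2<1/2$ come from blocking conditions, $\varsigma$ measures a perturbation of the field, and $\mathcal W$ is a mixing remainder. The design must be asymptotically uniform. The blocking conditions prevent (1.1) from being smaller than order $\lambda^{-1/24}$, where $\lambda$ is the side of the region.

Sharper results are known outside the spatial setting. Gaussian approximation at nearly the root-$n$ rate, with unrestricted covariance, was proved for independent vectors by Chernozhukov et al. (2026) and Lopes and Masini (2026), and for stationary time series by Jirak et al. (2026). A bootstrap must also estimate the covariance. The comparison bound of Chernozhukov et al. (2022) loses a square root of the entrywise error. That of Lopes and Masini (2026) is nearly linear, but it needs small *relative* errors for all pairwise sums and differences. Such accuracy is unavailable when a contrast nearly cancels over space.

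We make three contributions. Each concerns sub-exponential fields whose normalized mean has variances bounded below, observed at sites that are not too crowded. None requires stationarity or a sampling density.

First, for fields generated locally from independent innovations, we construct a multiscale subsample bootstrap with error

$$\delta_d(\lambda)=\begin{cases}\lambda^{-1/2},&d=1,\\ \lambda^{-1},&d=2,3,\\ \lambda^{-d/4},&d\ge4,\end{cases}$$

up to $\lambda^{o(1)}$ and powers of $\log(np)$. No procedure has a better exponent over this class. Thus the root-volume exponent is attainable exactly when $d\le2$.

Second, over the same class, every bootstrap with data-independent weights has worst-case error at least of order $\lambda^{-d/(d+2)}$. In the plane this is $\lambda^{-1/2}$, against the optimal $\lambda^{-1}$.

Third, we analyse inexpensive tapered versions of the SMSB and SESB under $\beta$-mixing. Under the assumptions of Li and Zhang (2026), they improve (1.1) to $O(n^{-2c_2}\log^Cn+\mathcal W)$.

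Section 2 describes the setting and Section 3 the procedures. Sections 4 and 5 give the upper and lower bounds. Proofs are in the supplementary material after Section 6.

*Notation.* For positive semidefinite $A$, let $|v|_A=(v^\top Av)^{1/2}$. The Euclidean norm is $|\cdot|$, the standard basis is $(e_j)$, and $\|A\|_{\max}=\max|A_{jl}|$. A vector is $r$-sparse if it has at most $r$ nonzero entries. We write $\rho(U,V)=\sup_A|P(U\in A)-P(V\in A)|$, the supremum being over closed rectangles. Positive constants $c,C$ may change from line to line and depend only on $d$ and the fixed constants in the assumptions.

## 2. Problem description and sampling design

### 2.1 Problem description

We observe the $p$-dimensional vectors $Y(s_i)=X(s_i)+\Upsilon(s_i)$, $1\le i\le n$. Here $EX(s_i)=\mu$ is unknown and $\Upsilon$ is a small perturbation. Put

$$T=\lambda^{d/2}(\bar Y-\mu),\qquad \Sigma=\operatorname{Var}(\lambda^{d/2}\bar X),\qquad L=\log(enp\lambda).$$

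The error of a bootstrap statistic $T^\dagger$ is

$$\rho^*(T^\dagger)=\sup_A\big|P(T^\dagger\in A\mid Y)-P(T\in A)\big|.$$

### 2.2 The sampling design

The sites are fixed points of $[0,\lambda]^d$, with $\lambda\ge2$. Random sites independent of the field are covered by conditioning. The design enters our bounds only through a number $K\ge1$ such that every unit cube contains at most $Kn/\lambda^d$ sites. Holes and abrupt changes of density are allowed.

Suppose the sites are i.i.d. with density $O(\lambda^{-d})$ and $n\ge c\lambda^d$. Then Bernstein's inequality gives $K=O(\log n)$ with probability tending to one.

## 3. Methodology

### 3.1 Tapered multiplier and empirical subsample bootstraps

Fix a subsample size $b\in[1,\lambda]$. For the $N\asymp(\lambda/b)^d$ indices $k\in\{0,\dots,\lceil\lambda/b\rceil\}^d$, let

$$\varphi_k(s)=\mathbb I\{\|s/b-k\|_\infty<1\}\prod_{a=1}^d\cos\frac{\pi(s_a/b-k_a)}2,\qquad \hat U_k=\frac{\lambda^{d/2}}n\sum_i\varphi_k(s_i)\{Y(s_i)-\bar Y\}.$$

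The identity $\sum_k\varphi_k^2=1$ replaces normalization by local sample sizes. This is why a uniform design is not needed. Define

$$T^*=\sum_k\xi_k\hat U_k,\qquad T^\circ=\sum_k(\hat U_{I_k}-\bar U).$$

The $\xi_k$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. The $I_k$ are i.i.d. uniform indices, and $\bar U=N^{-1}\sum_k\hat U_k$.

### 3.2 Multiscale subsample bootstrap

Fix a tuning parameter $\Lambda\ge1$ and let $M=\lceil\exp\sqrt{\log\lambda}\,\rceil$. Let $J=\lceil\sqrt{\log\lambda}\,\rceil$ if $d\le3$, and $J=0$ if $d\ge4$. For $0\le j\le J$, put

$$\ell_j=2\Lambda M^j,\qquad H=\Lambda^{d+5}\ell_J^{(d-2)_+/2},\qquad t_j=3^{(d+1)j}M^d\Lambda^6H.$$

Let $\chi(x)=\prod_a(1-|x_a|)_+$. For $k,l\in\mathbb Z^d$, set $\chi_{j,k}(s)=\chi(s/\ell_j-k)$ and $a_{kl}=\chi(l/M-k)$. Then

$$\sum_k\chi_{j,k}=1,\qquad \chi_{j,k}=\sum_la_{kl}\chi_{j-1,l},\qquad \sum_ka_{kl}=1,\qquad \sum_la_{kl}=M^d.$$

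*Step 1 (Stopped sums).* For a finite list $x$ with partial sums $P_0=0,P_1,\dots$, define

$$\tau_t(x)=\sum_ix_ic_i^+c_i^-,\qquad c_i^\pm=1\wedge\Big(2-t^{-1}\max_{h<i}(\pm P_h)\Big)_+.$$

This is the sum stopped on first leaving $[-u_-,u_+]$, averaged over independent uniform $u_\pm\in[t,2t]$.

*Step 2 (Subsample statistics).* Fix $v$ with $\|v\|_1\le1$. Let $R_{0,k}$ be $(\lambda^d/n)\sum_i\chi_{0,k}(s_i)v^\top\{Y(s_i)-\bar Y\}$, clipped to $[-t_0,t_0]$. For $1\le j\le J$, let

$$R'_{j,k}=\sum_la_{kl}R_{j-1,l},\qquad R_{j,k}=\sum_{\mathcal C}\tau_{t_{j-1}}\big((a_{kl}R_{j-1,l})_{l\in\mathcal C}\big).$$

Here $\mathcal C$ runs over the $3^d$ residue classes of $\mathbb Z^d$ modulo 3. Each list contains the $l$ with $a_{kl}>0$, in lexicographic order.

*Step 3 (Variance of a contrast).* Write $k\sim l$ if $\|k-l\|_\infty\le2$, and let $\mathcal E(R)=\sum_{k\sim l}R_kR_l$. Set

$$\hat S=\mathcal E(R_J)+\sum_{j=1}^J\{\mathcal E(R'_j)-\mathcal E(R_j)\},\qquad \hat\sigma(v)=\lambda^{-d/2}\hat S_+^{1/2}.\tag{3.1}$$

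*Step 4 (Resampling).* Let $\mathcal V_r$ consist of the $r$-sparse $v$ with $\|v\|_1\le1$ whose entries are multiples of $1/\lceil\lambda^d\rceil$. Choose a positive semidefinite $\tilde\Sigma$ minimizing $\max_{v\in\mathcal V_{\Lambda^3}}\big||v|_{\tilde\Sigma}-\hat\sigma(v)\big|$. Draw $\tilde T\sim N(0,\tilde\Sigma)$.

Step 4 has up to $\exp(C\Lambda^4)$ constraints when $\Lambda\ge L$. The procedure establishes the attainable accuracy and is not meant for routine computation.

### 3.3 Connection to existing dependent-data bootstrap approaches

The statistics $T^*$ and $T^\circ$ combine the resampling of Li and Zhang (2026) with the tapering of Paparoditis and Politis (2001). The form $\mathcal E(R_0)$ is a flat-top variance estimator in the spirit of Politis and Romano (1995).

The recursion in Step 2 adapts the subsample size to the location and to the contrast. Where a contrast cancels over space, its sums pass unchanged to larger scales. Where it does not, they are stopped, and (3.1) records what was removed. Stopping preserves mean zero, so the adaptation itself causes no bias.

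## 4. Theoretical validity

### 4.1 Assumptions

The $\beta$-coefficient of two random elements is the total variation distance between their joint law and the product of their marginals. Let $\beta(r)$ be the largest such coefficient between the values of $X$ on two sets of sites at $\ell_\infty$-distance at least $r$. The perturbation enters only through

$$\upsilon=P\big(\max_i\|\Upsilon(s_i)\|_\infty>\lambda^{-d}\big).$$

**Assumption 1 (Moments).** For some $D\ge1$ and a constant $c_0>0$, we have $\|X_j(s_i)-\mu_j\|_{\psi_1}\le D$ and $\Sigma_{jj}\ge c_0$ for all $i,j$.

We use one of two dependence conditions.

**Assumption 2 (Local generation).** There are $m\ge1$ and independent random elements $(\zeta_z)_{z\in\mathbb Z^d}$ such that each $X(s_i)$ is a measurable function of $\{\zeta_z:\|z-s_i/m\|_\infty\le1\}$.

**Assumption 3 (Mixing).** The $\beta$-coefficient of $X(s_i)$ and $X(s_{i'})$ is at most $C_0\|s_i-s_{i'}\|_\infty^{-\eta}$, where $\eta>d+2\gamma$ for a constant $\gamma\in(0,1]$.

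In Assumption 2 the functions and the laws of the innovations may vary with location. The assumption makes $X$ finitely dependent, but longer tails can be placed in $\Upsilon$. For example, moving averages of independent sub-exponential innovations with an exponentially decaying kernel are covered with $m=O(L)$.

### 4.2 Main results

**Condition (M).** We have $\max(K,D,m,L)\le\Lambda\le\lambda$, and $\lambda$ exceeds a sufficiently large constant.

Write $\Theta$ for any factor of the form $\Lambda^C\exp(C\sqrt{\log\lambda})$. We begin with covariance estimation.

**Theorem 1.** *Under Assumptions 1 and 2 and Condition (M), with probability at least $1-\upsilon-C\lambda^{-d}$,*

$$\big||v|_{\tilde\Sigma}-|v|_\Sigma\big|\le\Theta\,\delta_d(\lambda)\|v\|_1\quad\text{for all }\Lambda^3\text{-sparse }v.$$

*Proof.* See Section D. □

The next result shows that additive accuracy on sparse contrasts suffices, with no loss of a square root.

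**Proposition 1.** *Let $\Sigma_0,\Sigma_1$ be covariance matrices, with the diagonal of $\Sigma_0$ at least $c_0$. Let $0<\varepsilon<1$ and $L_\varepsilon=\log(ep/\varepsilon)$. There are constants $C_*,C$, depending only on $c_0$, with the following property. If $\big||v|_{\Sigma_1}-|v|_{\Sigma_0}\big|\le\varepsilon\|v\|_1$ for all $C_*L_\varepsilon^2$-sparse $v$, then*

$$\rho\big(N(0,\Sigma_0),N(0,\Sigma_1)\big)\le C\varepsilon L_\varepsilon^C.$$

*Proof.* See Section C. □

Together with a Gaussian approximation for $T$, these give our main theorem.

**Theorem 2.** *Under Assumptions 1 and 2 and Condition (M), with probability at least $1-\upsilon-C\lambda^{-d}$,*

$$\rho^*(\tilde T)\le\Lambda^Ce^{C\sqrt{\log\lambda}}\,\delta_d(\lambda)+\upsilon.$$

*Proof.* See Section D. □

If $K,D,m$ are bounded and $\upsilon\to0$, the bound tends to zero even when $\log(np)$ is a small power of $\lambda$. The tapered procedures need only mixing.

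**Theorem 3.** *Let Assumptions 1 and 3 hold. For $1\le h\le b\le\lambda$, put $W=(\lambda/h)^d\beta(h)$ and*

$$\epsilon_b=K^2D\Big\{b^{-\gamma}+(b/\lambda)^{d/2}+(h^d+b^d\sqrt W)\lambda^{-d/2}\Big\}.$$

*With probability at least $1-\upsilon-C(W+\lambda^{-d})$,*

$$\max\{\rho^*(T^*),\rho^*(T^\circ)\}\le C(L^C\epsilon_b+W)+\upsilon.$$

*Proof.* See Section E. □

**Corollary 1.**

*(i) Assume the hypotheses of Theorem 2 of Li and Zhang (2026), and take $b=\lambda^{1/3}$. On a set of designs with probability tending to one, both errors are $O(n^{-2c_2}\log^Cn+\mathcal W)$, with conditional probability $1-O(\lambda^{-1}+\mathcal W)$.*

*(ii) Let Assumptions 1 and 3 hold with $K,D$ bounded and $\Upsilon=0$. Suppose $\beta(r)\le C_0\lambda^Ar^{-\eta}$, with $\eta$ large enough in terms of $A$ and $d$. For $b=\lambda^{d/(d+2)}$, both errors are $O(L^C\lambda^{-d/(d+2)})$ in root mean square.*

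*Proof.* See Section E. □

## 5. Optimal accuracy and choice of the subsample size

The *risk* of a procedure is $(E\rho^{*2})^{1/2}$. We call a bootstrap *linear* if it has the form $\sum_iw_iY(s_i)$, where $w\in\mathbb R^n$ is independent of the observations. The law of $w$ may depend on the design. This includes $T^*$, $T^\circ$, the original SMSB and SESB, and the bootstrap of Kurisu et al. (2024), provided the bandwidth is not chosen from the observations.

**Theorem 4.** *For large $\lambda$ there is a lattice design with $K\le4^d$, and a family of bivariate Gaussian fields satisfying Assumptions 1 and 2 with $m=c_0=1$, $D\le C$ and $\Upsilon=0$, over which:*

*(i) every estimator of the law of $T$ has maximal risk at least $c\,\delta_d(\lambda)$, with an extra factor $(\log\lambda)^{-1/4}$ when $d=4$;*

*(ii) every linear bootstrap has maximal risk at least $c\lambda^{-d/(d+2)}$.*

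*Proof.* See Section F. □

**Corollary 2.** *Fix a sufficiently large $A$. Consider all designs and fields satisfying Assumptions 1 and 2 with $c_0=1$, $\Upsilon=0$, $\max(K,D,m)\le A$ and $\log(np)\le(\log\lambda)^A$. The minimax risk is $\delta_d(\lambda)\lambda^{o(1)}$. Among linear bootstraps it is $\lambda^{-d/(d+2)+o(1)}$, attained by $T^*$ and $T^\circ$ with $b=\lambda^{d/(d+2)}$.*

*Proof.* Combine Theorem 4, Corollary 1(ii), and Theorem 2 with $\Lambda=(\log\lambda)^{A+1}$. □

This $b$ has the order that Li and Zhang (2026, Theorem 4) derived for estimating marginal variances.

## 6. Concluding remarks

Theorem 2 is proved under local generation, and we do not know whether mixing alone suffices. Nor do we know whether its rate can be reached in polynomial time, or whether the factor $e^{C\sqrt{\log\lambda}}$ is needed. The fields in Theorem 4 include some that are nonstationary at the boundary, so faster rates may be possible for stationary fields at random sites.

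## Supplementary material

### A. Preliminaries

*Anti-concentration.* Let $Z$ be centered Gaussian with variances at least $\sigma^2$. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that

$$P(Z\le y+r\mathbf 1)-P(Z\le y)\le C(r/\sigma)\sqrt{\log(ep)}.$$

Doubling coordinates by $x\mapsto(x,-x)$ turns rectangles into orthants. Hence

$$\rho(U',Z)\le\rho(U,Z)+C(r/\sigma)\sqrt{\log(ep)}+P(\|U-U'\|_\infty>r).\tag{A.1}$$

*Log-concavity.* Marginals of log-concave functions are log-concave. A law with a log-concave density relative to $N(0,I)$ has covariance $\preceq I$. For both facts see Brascamp and Lieb (1976). A log-concave real variable satisfies $EU^2\le C(E|U|)^2$ (Borell, 1974).

*Coupling.* Suppose each of $N$ random elements has $\beta$-coefficient at most $\beta$ with the collection of its predecessors. Then their joint law is within $N\beta$ of the product law in total variation (Yu, 1994).

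*Localization.* Let $S(g)=\sum_ig(s_i)F_i$ for square-integrable $F_i$. If $\sum_kg_k^2$ equals a constant $\kappa$, expanding the squares gives

$$\sum_k\operatorname{Var}S(g_k)=\kappa\operatorname{Var}S(1)-\frac12\sum_{i,i',k}\{g_k(s_i)-g_k(s_{i'})\}^2\operatorname{Cov}(F_i,F_{i'}).\tag{A.2}$$

This is a discrete form of the IMS localization formula (Simon, 1983).

*Clipping.* In Theorems 1–3 we may assume that $\lambda$ is large and $D\le\lambda^d$. Clip each $X_j(s_i)-\mu_j$ at $\pm CDL$, recenter it, and move the difference into $\Upsilon$. This preserves the dependence conditions and changes $|v|_\Sigma$ by at most $\lambda^{-d/2}\|v\|_1$. After halving $c_0$, we may therefore assume

$$\|X(s_i)-\mu\|_\infty\le B:=CDL,\qquad P\big(\max_i\|\Upsilon(s_i)\|_\infty>2\lambda^{-d}\big)\le\upsilon+\lambda^{-d}.\tag{A.3}$$

Write $T^X=\lambda^{d/2}(\bar X-\mu)$. By (A.1), replacing $T$ by $T^X$ in a Gaussian approximation costs at most $\upsilon+C\lambda^{-d/2}\sqrt L$.

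*Rounding.* Every $r$-sparse $v$ with $\|v\|_1=1$ can be rounded to some $v'\in\mathcal V_r$ such that, for all positive semidefinite $A$,

$$\big||v|_A-|v'|_A\big|\le r\lambda^{-d}\max_jA_{jj}^{1/2}.\tag{A.4}$$

### B. Two Gaussian lemmas

The method of this section adapts earlier work. Bounds on the curvature of log-concave face weights appear in Lopes and Masini (2026), building on Gao and Zhang (2026). The dominating matrix and the normal-sector estimate used below also appear in the method of He and Cheng, as presented by Jirak et al. (2026).

Let $\Omega$ be a correlation matrix. Write $Z_j=\langle u_j,g\rangle$, where $g\sim N(0,I_p)$ and the $u_j$ have Gram matrix $\Omega$. For $x\in\mathbb R^p$, $0<t\le\sigma\le1$ and a multi-index $\alpha$, put

$$z_j=\frac{x_j+\sigma Z_j}t,\quad q_j=e^{z_j},\quad Q=\sum_jq_j,\quad \psi_\alpha=\frac{q^\alpha e^{-Q}}{\alpha!},\quad \pi_\alpha(x)=E\psi_\alpha.$$

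If $\Gamma$ has independent standard Gumbel coordinates, then

$$e^{-\kappa Q}=P_\Gamma\big(x+\sigma Z+t\Gamma+t\log\kappa\,\mathbf 1\le0\big).\tag{B.1}$$

Let $\bar g_\alpha$ and $C_\alpha$ be the mean and covariance of $g$ under the tilt $\psi_\alpha/\pi_\alpha$. Log-concavity gives $C_\alpha\preceq I$. Put $\kappa_\alpha=\operatorname{tr}(I-C_\alpha)$.

Since $\psi_\alpha\le1$, the relative entropy of the tilt is at most $\log(1/\pi_\alpha)$. Among laws with given first two moments, the Gaussian minimizes this entropy. Thus

$$|\bar g_\alpha|^2+\operatorname{tr}(C_\alpha-I-\log C_\alpha)\le2\log(1/\pi_\alpha).\tag{B.2}$$

**Lemma 1.** *Let $L_t=\log(ep/t)$ and*

$$\mathcal J(x)=\sum_{\alpha\ne0}(2/3)^{\|\alpha\|_1}\pi_\alpha(1+|\bar g_\alpha|^2+\kappa_\alpha).$$

*Then $\mathcal J(x)\le C(t/\sigma)L_t^{3/2}$. If $|\max_jx_j|\ge C\sigma L_t$, then $\mathcal J(x)\le Ct$.*

*Proof.* Gaussian integration by parts gives

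$$\sigma^2\operatorname{tr}(\Omega\nabla^2\pi_\alpha)=\pi_\alpha(|\bar g_\alpha|^2-\kappa_\alpha),\qquad \sigma|\nabla\pi_\alpha|_\Omega=\pi_\alpha|\bar g_\alpha|.\tag{B.3}$$

Therefore $\mathcal J=\mathcal J_1+\mathcal J_2$, where

$$\mathcal J_1=\sum_{\alpha\ne0}(2/3)^{\|\alpha\|_1}\pi_\alpha(1+2|\bar g_\alpha|^2),\qquad \mathcal J_2=-\sigma^2\operatorname{tr}\{\Omega\nabla^2E(e^{-Q/3}-e^{-Q})\}.$$

Let $G=E(e^{-Q/4}-e^{-Q})=\sum_{\alpha\ne0}(3/4)^{\|\alpha\|_1}\pi_\alpha$. There are at most $p^k$ multi-indices of order $k$, and $\pi\log(1/\pi)\le3kL_t\pi+Ce^{-2kL_t}$. So (B.2) gives $\mathcal J_1\le CL_tG+Ct$.

Direct differentiation gives $|\mathcal J_2|\le Ct^{-2}G$. If $|\max_jx_j|\ge C\sigma L_t$, Gaussian tail bounds give $G\le Ce^{-4L_t}$. This proves the second claim.

For every $x$, (B.1) and Nazarov's inequality give $G\le C(t/\sigma)L_t^{1/2}$. It remains to bound $\mathcal J_2$, and by continuity we may take $\Omega$ nonsingular.

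Let $\Phi(y)=P(Z\le y)$ and $A(y)=y^\top\nabla\Phi(y)$. Conditioning on $Z_j$ gives $\sum_k\Omega_{jk}\partial_j\partial_k\Phi=-y_j\partial_j\Phi$. By (B.1), $\mathcal J_2$ is therefore an average of increments $A(y+(t/\sigma)\log3\,\mathbf 1)-A(y)$. The derivative of $A$ along $\mathbf 1$ is

$$\sum_j(1-y_j^2)\partial_j\Phi+\sum_{j<k}(1-\Omega_{jk})(y_j+y_k)\partial_j\partial_k\Phi.\tag{B.4}$$

The first sum is at most $CL_t^{1/2}$ by Nazarov's inequality.

Let $F_{jk}$ be the face of $\{g:\langle u_l,g\rangle\le y_l\text{ for all }l\}$ on which constraints $j,k$ are equalities. Let $\gamma_{jk}$ be the integral of the Gaussian density over it, and $r_{jk}$ the distance of its affine hull from the origin. Let $\theta_{jk}$ be the angle between $u_j$ and $u_k$. Then

$$\partial_j\partial_k\Phi=\gamma_{jk}/\sin\theta_{jk},\qquad |y_j+y_k|\le2r_{jk}\cos(\theta_{jk}/2).$$

So the second sum in (B.4) is at most $\sum\theta_{jk}r_{jk}\gamma_{jk}$.

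The sets $F_{jk}+\operatorname{cone}(u_j,u_k)$ have disjoint interiors, by uniqueness of the nearest point of the polyhedron. Polar coordinates in the cone show that their Gaussian measures are at least $c\theta_{jk}\gamma_{jk}(1+r_{jk})^{-2}$. Hence pairs with $r_{jk}\le3L_t^{1/2}$ contribute at most $CL_t^{3/2}$. The other pairs contribute at most $C$, because $\gamma_{jk}\le e^{-r_{jk}^2/2}$. □

**Lemma 2.** *Let $V_1,\dots,V_N$ be centered random vectors. Let $\approx$ be a symmetric reflexive relation with at most $\nu$ neighbors per index. Whenever $k\approx l$, suppose $(V_k,V_l)$ has $\beta$-coefficient at most $\beta$ with $\{V_i:i\not\approx k,\ i\not\approx l\}$. Let $0<a<1$, and let $\Omega$ be a covariance matrix with diagonal bounded below, such that*

$$\sum_k\operatorname{Var}V_k\preceq2\Omega,\qquad \Big\|\sum_{k\approx l}EV_kV_l^\top-\Omega\Big\|_{\max}\le a^2.\tag{B.5}$$

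*With $E_k=\{\|V_k\|_\infty>a\}$, suppose also that*

$$\sum_kP(E_k)\le w,\qquad \max_j\sum_kE[V_{kj}^2;E_k]\le a^2.\tag{B.6}$$

*Then*

$$\rho\Big(\sum_kV_k,N(0,\Omega)\Big)\le C\{a\log^5(ep/a)+w+N\beta\},$$

*where $C$ depends only on $\nu$ and the lower bound for the diagonal.*

*Proof.* We may assume $w\le1$ and that $a\log^5(ep/a)$ is small.

*Truncation.* Replace $V_k$ by the centered version of $V_k\mathbb I_{E_k^c}$. Outside probability $w$, the sum changes by at most $a\sqrt w$ in each coordinate. The first part of (B.5) is preserved. The second holds with $Ca^2$, since

$$E[V_{kj}^2;E_k\cup E_l]\le E[V_{kj}^2;E_k]+a^2P(E_l).$$

After rescaling and doubling coordinates, $\Omega$ is a correlation matrix and $\|V_k\|_\infty\le a'=Ca$. Put $V=\sum_kV_k$ and $t=12\nu a'$. Let $\varrho$ be the distance between $V$ and $Z$ over orthants.

*Domination.* Let $f(x)=Ee^{-Q/2}$. Expanding an exponential gives

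$$f(x+h)=\sum_\alpha\pi_\alpha(x)\prod_j(1-e^{h_j/t}/2)^{\alpha_j}.$$

For $\|h\|_\infty\le t/3$, each product lies in $[0,(2/3)^{\|\alpha\|_1}]$. The term $\alpha=0$ does not depend on $h$. Since $\pi_\alpha$ is log-concave,

$$\pm\nabla^2\pi_\alpha\preceq\mathcal M_\alpha:=2\nabla\pi_\alpha\nabla\pi_\alpha^\top/\pi_\alpha-\nabla^2\pi_\alpha.$$

Let $\mathcal M=\sum_{\alpha\ne0}(2/3)^{\|\alpha\|_1}\mathcal M_\alpha$. Let $\omega_r(x;v,v')$ be the oscillation of $v^\top\nabla^2f\,v'$ on the $\ell_\infty$-ball of radius $r$ about $x$. Using (B.3),

$$2\omega_{t/3}(x;v,v')\le|v|^2_{\mathcal M(x)}+|v'|^2_{\mathcal M(x)},\qquad \operatorname{tr}(\Omega\mathcal M)\le\mathcal J/\sigma^2.\tag{B.7}$$

*Interpolation.* Fix $y$. Put $\bar\sigma=\sqrt{1-\sigma^2}$, $x=\bar\sigma V-y$ and $\Psi(\sigma)=Ef(x)$. Then

$$\Psi'(\sigma)=\sigma E\operatorname{tr}\{\Omega\nabla^2f(x)\}-(\sigma/\bar\sigma)\sum_kEV_k^\top\nabla f(x).$$

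The entrywise $\ell_1$-norms of $t\nabla f$ and $t^2\nabla^2f$ are bounded. With $N_k=\sum_{l\approx k}V_l$, we thus have $EV_k^\top\nabla f(x-\bar\sigma N_k)=O(\beta)$. Hence

$$EV_k^\top\nabla f(x)=\bar\sigma\sum_{l\approx k}\int_0^1EV_k^\top\nabla^2f(x-u\bar\sigma N_k)V_l\,du+O(\beta).$$

Let $x_{kl}$ be $x$ with the summands neighboring $k$ or $l$ removed. Move the Hessian to $x_{kl}$, with error $E\omega_{t/6}(x_{kl};V_k,V_l)$. In both the main term and this error, replace $(V_k,V_l)$ by a copy $(V'_k,V'_l)$ independent of the whole array. This costs $O(\beta)$. Then move the Hessian back to $x$.

The total error for the pair is at most $2E\omega_{t/3}(x;V'_k,V'_l)+O(\beta)$. By (B.5) and (B.7), these errors sum to at most $C\sigma^{-2}E\mathcal J(x)+CN\beta$. The covariance mismatch in (B.5) contributes at most $CE(Q+Q^2)e^{-Q/2}\le CE\mathcal J(x)$. So

$$|\Psi'(\sigma)|\le C\sigma^{-1}E\mathcal J(x)+CN\beta\sigma/\bar\sigma.$$

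Nazarov's inequality gives $P(|\max_jx_j|\le C\sigma L_t)\le2\varrho+C\sigma L_t^{3/2}$. Lemma 1 then yields $E\mathcal J(x)\le CL_t^3t(1+\varrho/\sigma)$.

Integrate over $[\sigma_0,1]$, where $t\le\sigma_0\le1/2$. By (B.1), the remaining smoothing is by $\sigma_0Z+t\Gamma$, whose maximum norm is at most $C\sigma_0L_t$ outside probability $t$. Removing it gives

$$\varrho\le C\sigma_0L_t^{3/2}+CtL_t^4+CL_t^3t\varrho/\sigma_0+CN\beta.$$

Take $\sigma_0=2CL_t^3t$ and rearrange. □

### C. Proof of Proposition 1

In this section $L$ stands for $L_\varepsilon$, and we may assume $\varepsilon$ is small.

Rescale so that $\Sigma_0$ has unit diagonal. The standard deviations under $\Sigma_1$ are then $1+O(\varepsilon)$. Normalizing them changes $|v|_{\Sigma_1}$ by $O(\varepsilon)\|v\|_1$, and rectangle probabilities by $O(\varepsilon L)$. After doubling coordinates and enlarging $\varepsilon$ by a constant, it suffices to compare two correlation matrices over orthants.

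Let $\Delta=\Sigma_1-\Sigma_0$, and let $\Omega$ lie on the segment between the two matrices. Use the notation of Section B with $\sigma=1$, and write $u(v)=\sum_lv_lu_l$. For sparse $v$, the hypothesis gives

$$|v^\top\Delta v|\le\varepsilon\|v\|_1(2|v|_\Omega+\varepsilon\|v\|_1).\tag{C.1}$$

In particular $\|\Delta\|_{\max}\le C\varepsilon$.

*Step 1: decomposition over scales.* Let $F_t(x)=\exp(-\sum_je^{x_j/t})$. By (B.1), Nazarov's inequality and Gaussian interpolation, it suffices to bound $|\operatorname{tr}\{\Delta E\nabla^2F_\varepsilon(x+Z)\}|$ by $\varepsilon L^C$, uniformly in $x$ and $\Omega$.

The same expression with $F_1$ is $O(\varepsilon)$. Write $\psi_j,\pi_j,\kappa_j,C_j$ for the quantities with $\alpha=e_j$. Then

$$t\,\partial_tF_t(x+Z)=\sum_jh_j,\qquad h_j=z_j\psi_j.$$

Call a term negligible if it is $O(L^Ct^{-2}e^{-5L})$. Such terms sum over $j$ to $O(\varepsilon L^C)$. Lemma 1 gives $\sum_j\pi_j(1+\kappa_j)\le CtL^{3/2}$. So it is enough to show, for $t\in[\varepsilon,1]$, that

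$$|\operatorname{tr}(\Delta E\nabla^2h_j)|\le\varepsilon L^C\pi_j(1+\kappa_j)/t+\text{negligible}.\tag{C.2}$$

Differentiation gives

$$t|\partial_lh_j|+t^2\sum_k|\partial_k\partial_lh_j|\le C(1+|z_j|)(1+Q)\psi_j(\delta_{jl}+q_l).\tag{C.3}$$

The region where $Q$ or $|z_j|$ exceeds $10L$ makes a negligible contribution. Elsewhere $(1+|z_j|)(1+Q)\le CL^2$. Thus (C.2) holds if $\pi_j<e^{-5L}$. Fix $j$ with $\pi_j\ge e^{-5L}$.

*Step 2: the relevant $u_l$ are close to a small subspace.* Let $E_j$ denote expectation under the tilt $\psi_j/\pi_j$, and put $d_l=t+|u_l|_{C_j}$. Since $\psi_j\le\min(e^{-|z_j|},Qe^{-Q})$, we have $E_j|z_j|+E_jQ\le CL$.

Integration by parts under the tilt gives $\kappa_j=\sum_lE_j[q_l(z_l-E_jz_l)]$. Also $-\sum_lq_lz_l\le Q\log p+1$. Hence

$$\sum_lE_jq_l\,(-E_jz_l)\le\kappa_j+CL^2.$$

Each $z_l$ is log-concave under the tilt. Its standard deviation $|u_l|_{C_j}/t$ is therefore at most $CE_j|z_l|\le C(-E_jz_l+2E_jQ)$. Consequently

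$$\sum_ld_l\,E[\psi_j(\delta_{jl}+q_l)]\le CtL^2\pi_j(1+\kappa_j).\tag{C.4}$$

Let $\Pi$ project onto the eigenvectors of $C_j$ with eigenvalue at most $1/2$. By (B.2), its rank is at most $CL$. Moreover $|(I-\Pi)u_l|\le\sqrt2\,d_l$.

*Step 3: a sparse spanning set.* Divide the indices $l$ into $O(L)$ groups, within each of which $d_l$ varies by at most a factor 2. In each group, choose among the vectors $\Pi u_l$ a basis of their span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $\Pi u_l$ in the group has coefficients in $[-1,1]$ in that basis.

Let $S$ be the set of all chosen indices, so that $|S|\le CL^2$. For every $l$ we obtain $e_l=c_l+r_l$, where $c_l$ is supported on $S$ and

$$\|c_l\|_1\le CL,\qquad \Pi u(r_l)=0,\qquad |r_l|_\Omega\le CLd_l.$$

Choose $C_*$ so that $|S|+2\le C_*L^2$.

*Step 4: factoring $\Delta$.* Let $(b_i)$ be an orthonormal eigenbasis of the $S\times S$ submatrix of $\Omega$. The vectors $u(b_i)$ are orthogonal. Call the $b_i$ and the $r_l$ *atoms*, and put $\theta_v=|v|_\Omega+\varepsilon$. Polarizing (C.1) gives $|v^\top\Delta v'|\le\varepsilon L^C(\theta_v+\theta_{v'})$ for any two atoms.

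For an atom $v$, define

$$w(v)=\sum_{i:\,u(b_i)\ne0}\frac{b_i^\top\Delta v}{\theta_{b_i}+\theta_v}\,\frac{u(b_i)}{|u(b_i)|}.$$

Then $|w(v)|\le\varepsilon L^C$. Consider the remainder $v^\top\Delta v'-\langle u(v),w(v')\rangle-\langle u(v'),w(v)\rangle$. By orthogonality, its absolute value is at most

- $\varepsilon^2L^C$ for a pair $(b_i,b_{i'})$;
- $\varepsilon L^Cd_l$ for a pair $(b_i,r_l)$;
- $\varepsilon L^C(d_k+d_l)$ for a pair $(r_k,r_l)$.

Expand $e_l$ as $r_l$ plus a combination of the $b_i$, and let $w_l$ be the same combination of the vectors $w(\cdot)$. Then

$$|w_l|\le\varepsilon L^C,\qquad |\Delta_{kl}-\langle u_k,w_l\rangle-\langle u_l,w_k\rangle|\le\varepsilon L^C(d_k+d_l).$$

By (C.3) and (C.4), the contribution of these remainders satisfies (C.2). For the other terms, Gaussian integration by parts gives

$$\sum_{k,l}\langle u_k,w_l\rangle E\partial_k\partial_lh_j=\sum_lE[\langle g,w_l\rangle\partial_lh_j].$$

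We have $\max_l|\langle g,w_l\rangle|\le\varepsilon L^C$ outside an event whose contribution is negligible. By (C.3), the right side is at most $\varepsilon L^C\pi_j/t$ in absolute value, plus a negligible term. This proves (C.2). □

### D. Proofs of Theorems 1 and 2

We use the following decomposition of any sum $\sum_ig(s_i)\{X(s_i)-\mu\}$. Reveal the relevant innovations in a fixed order, and let $V_z$ be the martingale difference due to $\zeta_z$.

Only sites with $\|z-s_i/m\|_\infty\le1$ contribute to $V_z$. So $V_z$ depends only on innovations within distance 2 of $z$. The $V_z$ are uncorrelated, and those in one residue class modulo 5 are independent.

**Proof of Theorem 1.** Fix $v$ with $\|v\|_1\le1$. Put

$$f_i=(\lambda^d/n)v^\top\{X(s_i)-\mu\},\qquad S(g)=\sum_ig(s_i)f_i,\qquad \omega^2=\operatorname{Var}S(1)=\lambda^d|v|_\Sigma^2.$$

For $|g|\le1$, the martingale differences of $S(g)$ are bounded by $CKBm^d\le H$. Bernstein's inequality in each residue class gives

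$$P\big[|S(g)|>x\{(\operatorname{Var}S(g))^{1/2}+H\}\big]\le Ce^{-cx}.\tag{D.1}$$

Let $U_{j,k}=S(\chi_{j,k})$. We first study the ideal estimator $S^0$, obtained by starting the recursion from $R_{0,k}=U_{0,k}$. Note that $|U_{0,k}|\le t_0$.

*Step 1: properties of stopped sums.* Suppose all entries of $x$ lie in $[-t,t]$. Then $|\tau_t(x)|\le3t$, so $|R_{j,k}|\le t_j$ by induction. If $\|x\|_1\le t$, then $\tau_t(x)=\sum_ix_i$. If the entries are independent and centered, then $E\tau_t(x)=0$.

Also, $\tau_t$ is 11-Lipschitz in $\ell_1$ on this cube. Indeed, almost everywhere,

$$\partial_h\tau_t=c_h^+c_h^--t^{-1}\sum_{i\in I^+}x_ic_i^-+t^{-1}\sum_{i\in I^-}x_ic_i^+.$$

Here $I^\pm$ consists of the $i$ for which $c_i^\mp>0$ and $\max_{h'<i}(\pm P_{h'})$ lies in $(t,2t)$ and is attained at an index at least $h$. Each $I^\pm$ is an interval, on which $|P_{i-1}|\le2t$ and $|P_i|\le3t$. The weights $c_i^\mp$ are nonincreasing. Abel summation therefore bounds each sum by $5t$.

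*Step 2: unbiasedness.* By induction, $R_{j,k}$ is centered and depends only on sites where $\chi_{j,k}>0$. If $k\not\sim l$, the two sets of sites are more than $2m$ apart. They therefore use disjoint innovations.

The coefficient of $R_{j-1,l}R_{j-1,l'}$ in $\mathcal E(R'_j)$ is $\sum_{k\sim k'}a_{kl}a_{k'l'}$. It equals 1 when $l\sim l'$, because then $a_{kl}a_{k'l'}>0$ forces $\|k-k'\|_\infty<2+2/M\le3$. All other products have mean zero. So $E\mathcal E(R'_j)=E\mathcal E(R_{j-1})$, and (3.1) telescopes to

$$ES^0=E\mathcal E(R_0)=\omega^2.$$

*Step 3: few sums are stopped.* Call the node $(j,k)$ *large* if $\operatorname{Var}U_{j,k}>H^2$. Let $\mathcal H$ be the set of large nodes at level $j$.

Apply (A.2) to the functions $\chi_{j,k}$, $k\in\mathcal H$, together with $(2-\sum_{k\in\mathcal H}\chi_{j,k}^2)^{1/2}$. This family is $C/\ell_j$-Lipschitz and is constant outside $|\mathcal H|$ cubes of side $2\ell_j$. Covariances vanish beyond distance $2m$. Hence

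$$|\mathcal H|H^2\le2\omega^2+C|\mathcal H|(KB)^2m^{d+2}\ell_j^{d-2}\le2\omega^2+|\mathcal H|H^2/2,$$

so that $|\mathcal H|\le4\omega^2/H^2$.

Call $(j-1,l)$ a child of $(j,k)$ if $a_{kl}>0$. *Mark* every node with a large descendant. A node has at most $2^d$ ancestors per level, so each level has at most $CJ\omega^2/H^2$ marked nodes.

By (D.1), outside probability $e^{-\Lambda^5}$, every node that is not large has $|U_{j,k}|\le\Lambda^6H$. On this event, every unmarked node with $j\ge1$ has $R_{j,k}=R'_{j,k}=U_{j,k}$. This follows by induction, since its children are neither marked nor large, and so $\sum_la_{kl}|U_{j-1,l}|\le t_0$.

*Step 4: concentration.* Write each form in (3.1) as $\sum_kR_k\sum_{l\sim k}R_l$. In the differences $\mathcal E(R_j')-\mathcal E(R_j)$, retain only those $k$ with a marked neighbor. On the event of Step 3 this does not change $S^0$. It changes the expectation by at most $\Theta H^2\lambda^de^{-\Lambda^5}\le\Theta H^2$.

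Each retained term is bounded by $C(M^dt_J)^2\le\Theta H^2$. At each level, the terms in one residue class modulo 7 are independent. The form $\mathcal E(R_J)$ has at most $N_J=C(1+\lambda/\ell_J)^d$ terms. Hoeffding's inequality gives, outside probability $Ce^{-\Lambda^5}$,

$$|S^0-\omega^2|\le\Theta\big(H\omega+H^2N_J^{1/2}\big).\tag{D.2}$$

*Step 5: centering and perturbation.* Work outside the exceptional event in (A.3). The actual and ideal starting arrays differ in $\ell_1$ by at most $|S(1)|+4$. By (D.1), this is at most $\Theta(\omega+H)$ outside probability $e^{-\Lambda^5}$.

By Step 1 and $\sum_ka_{kl}=1$, each level multiplies the difference by at most 11. All entries are bounded by $\Theta H$. Thus $|\hat S-S^0|\le\Theta H(\omega+H)$, and (D.2) also holds for $\hat S$.

Now $|\hat S_+^{1/2}-\omega|\le\min\{|\hat S-\omega^2|/\omega,\ |\hat S-\omega^2|^{1/2}\}$. Therefore

$$\big|\hat\sigma(v)-|v|_\Sigma\big|\le\Theta HN_J^{1/4}\lambda^{-d/2}\le\Theta\delta_d(\lambda).$$

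For the last inequality, $N_J\le C$ and $H\le\Theta\lambda^{(d-2)_+/2}$ when $d\le3$. When $d\ge4$, $N_J\le C\lambda^d$ and $H\le\Lambda^C$.

Take a union bound over the at most $\exp(C\Lambda^4)$ elements of $\mathcal V_{\Lambda^3}$. Since $\Sigma$ is a candidate in the minimization, $\tilde\Sigma$ satisfies the claimed bound on this set. Finally, $\Sigma_{jj}\le\Lambda^C$ and the set contains every $e_j$. So (A.4) extends the bound to all $\Lambda^3$-sparse vectors. □

**Proof of Theorem 2.** The martingale differences of $T^X$ are bounded by $CKBm^d\lambda^{-d/2}$, and their covariances sum to $\Sigma$. Apply Lemma 2 with $\Omega=\Sigma$, $w=\beta=0$, and neighbors within distance 4. This gives

$$\rho(T^X,N(0,\Sigma))\le\Lambda^C\lambda^{-d/2}.$$

Next apply Theorem 1 and Proposition 1 with $\varepsilon=\Theta\delta_d(\lambda)$, which we may assume is below one. The sparsity requirement holds because $L_\varepsilon\le C\Lambda$. Passing from $T^X$ to $T$ as in Section A completes the proof. □

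### E. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $a=CL^2\epsilon_b$. We may assume that $aL^C$ and $W$ are small. In this section put

$$S(g)=\frac{\lambda^{d/2}}n\sum_ig(s_i)\{X(s_i)-\mu\}.$$

By Assumption 3, covariances between sites at distance $r$ are at most $CB^2(1+r)^{-\eta}$ entrywise.

*Step 1: tails.* Let $|g|\le C$ be supported in a cube of side $\ell\in[h,2\lambda]$. Divide that cube into cubes of side $h$. In each coordinate, each piece of $S(g)$ has variance at most $CK^2B^2(h/\lambda)^d$ and is bounded by $CKBh^d\lambda^{-d/2}$.

Couple each of the $2^d$ parity classes to independent pieces and apply Bernstein's inequality. Outside probability $C(\ell/h)^d\beta(h)+\lambda^{-4d}$,

$$\|S(g)\|_\infty\le CLKB\{(\ell/\lambda)^{d/2}+h^d\lambda^{-d/2}\}.\tag{E.1}$$

The vectors $U_k=S(\varphi_k)$ and $V_k=S(\varphi_k^2)$ are always bounded by $CKBb^d\lambda^{-d/2}$. Together with (E.1), this shows that both families satisfy (B.6) with $w=C(W+\lambda^{-3d})$.

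*Step 2: Gaussian approximation.* Let $g_0=(2-\sum_k\varphi_k^4)^{1/2}$, and define $\Omega$ by

$$2\Omega=\sum_k\operatorname{Var}V_k+\operatorname{Var}S(g_0).$$

Consider the two families $(\varphi_k)$ and $(g_0,(\varphi_k^2))$. For each, the squared increments over distance $r$ sum to at most $C\min(1,r^2/b^2)\le C(r/b)^{2\gamma}$. Since $\eta>d+2\gamma$, (A.2) gives

$$\|\Omega-\Sigma\|_{\max}+\Big\|\sum_k\operatorname{Var}U_k-\Sigma\Big\|_{\max}\le CKB^2b^{-2\gamma}.\tag{E.2}$$

The matrix $\sum_{k\sim l}EV_kV_l^\top$ gives full weight to every pair of sites within distance $b$. It is therefore equally close to $\Sigma$. Lemma 2 with $\beta=\beta(h)$, followed by Proposition 1, gives

$$\rho(T^X,N(0,\Sigma))\le aL^C+CW.$$

*Step 3: bootstrap covariance.* Replace $U_k$ by $U_k\mathbb I\{\|U_k\|_\infty\le a\}$. Couple each residue class modulo 3 to independent vectors. These operations cost probability $C(W+\lambda^{-d})$, once for all contrasts.

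For $\|v\|_1\le1$, the terms $(v^\top U_k)^2$ now lie in $[0,a^2]$. Let $\omega^2$ be the mean of their sum. By Bernstein's inequality, the sum is within $C(a\omega\sqrt x+a^2x)$ of $\omega^2$, outside probability $Ce^{-x}$. By (B.6) and (E.2), $\big|\omega-|v|_\Sigma\big|\le Ca$.

Take $x=CL^3$ and a union bound over $\mathcal V_{CL^2}$. With (A.4), this gives

$$\Big|\Big\{\sum_k(v^\top U_k)^2\Big\}^{1/2}-|v|_\Sigma\Big|\le aL^C\|v\|_1\quad\text{for all }CL^2\text{-sparse }v.\tag{E.3}$$

Let $n_k$ count the sites where $\varphi_k>0$, so that $\sum_k(n_k/n)^2\le CK(b/\lambda)^d$. By (E.1), we may also assume that $\|T^X\|_\infty$ and $\|\sum_kU_k\|_\infty$ are at most $CLKB$. Outside the exceptional event in (A.3),

$$\|\hat U_k-U_k\|_\infty\le(n_k/n)(\|T^X\|_\infty+4\lambda^{-d/2}).$$

It follows that

$$\sum_k\|\hat U_k-U_k\|_\infty^2\le a^2,\qquad \max_k\|\hat U_k\|_\infty\le2a,\qquad \sqrt N\|\bar U\|_\infty\le2a.$$

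So (E.3) remains true with $\hat U_k$ or $\hat U_k-\bar U$ in place of $U_k$. These two versions give the conditional covariances of $T^*$ and $T^\circ$.

*Step 4: resampling.* Given the data, both statistics are sums of independent centered vectors. Apply Lemma 2 with $CaL$ in place of $a$, $w=\lambda^{-d}$ and $\beta=0$. Then apply Proposition 1. Both conditional laws are within $aL^C$ of $N(0,\Sigma)$. Step 2 and (A.1) finish the proof. □

**Proof of Corollary 1.** For (i), use the notation of Li and Zhang (2026). Enclosing their region in a cube changes $\lambda$ by a constant factor.

Their Assumption 3 and Condition (C) give $K=O(\log n)$ with probability tending to one. Their Lemma 1(i) states that the conditional variances of $T$ equal $\int\sigma_{jj}+(\lambda^d/n)\sigma_{jj}(0)+o_p(1)$, uniformly in $j$. With their Assumptions 1(a), 1(c) and 2(a), this gives our Assumption 1 with $D=O(D_n)$. Markov's inequality gives $\upsilon=O(\lambda^{-2}\log^2\lambda)$.

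Their Assumption 4(a) implies $\lambda_2\le\lambda_1=o(\lambda^{1/3})$. Their Assumption 1(b) then forces $\eta>2d$, so $\gamma=1/2$ is allowed. Take $h=\lambda_1$. Then $W\le C\mathcal W$ and $\epsilon_b\le CK^2D_n\lambda^{-1/6}$. By their Assumption 4(b),

$$D_n\lambda^{-1/6}\le D_n(\lambda_2/\lambda_1)^{1/2}\,\lambda_2^{-1/2}=O(n^{-2c_2}).$$

Since $L=O(\log n)$, part (i) follows.

For (ii), take $\gamma=1$ and $h=\sqrt b$. For large $\eta$ we have $W\le Cb^{-2d}$, and hence $\epsilon_b\le C/b$. The exceptional probability in Theorem 3 is $O(b^{-2})$. □

### F. Proof of Theorem 4

Take the sites $\{1,\dots,q\}^d$, where $q=\lfloor\lambda\rfloor$. Rectangle distances are scale invariant, so we may normalize $T$ as $n^{-1/2}\sum_iY(s_i)$.

Put independent standard normal flows on the edges of this grid. Let $G_i$ be the net flow out of site $i$. Then $\sum_iG_i=0$, and $\operatorname{Var}G$ is the graph Laplacian $\mathcal L$. Its eigenvalues are

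$$\mu_k=4\sum_a\sin^2\frac{\pi k_a}{2q}\ge\frac{4|k|^2}{q^2},\qquad k\in\{0,\dots,q-1\}^d.$$

Let $Z_i,Z'_i$ be further independent standard normal variables. For $0\le\theta\le2$, let model $\theta$ be

$$Y(s_i)=\big(Z_i+\theta Z'_i+G_i,\ Z_i-\theta Z'_i-G_i\big).$$

Our family consists of these models and the white-noise model $Y(s_i)=(Z_i,Z_i)$. Under model $\theta$,

$$P(T_1\ge0,\ T_2\le0)=\pi^{-1}\arctan\theta.\tag{F.1}$$

*Proof of (i).* For $\theta<\theta'\le2\theta$, the Kullback–Leibler divergence between the two models is at most

$$C(\theta'^2-\theta^2)^2\sum_k(\theta^2+\mu_k)^{-2}.$$

For $d=1$, it is bounded when $\theta=1$ and $\theta'=1+q^{-1/2}$.

For $d\ge2$, take $\theta'=2\theta$. The divergence is then at most $C(1+\theta^4q^4\sum_{k\ne0}|k|^{-4})$. This is bounded for

$$\theta=q^{-1}\ \ (d=2,3),\qquad \theta=q^{-1}(\log q)^{-1/4}\ \ (d=4),\qquad \theta=q^{-d/4}\ \ (d\ge5).$$

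Any test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). The probabilities in (F.1) differ by at least $c(\theta'-\theta)$. This proves (i).

*Proof of (ii).* Let $\epsilon$ be the maximal risk of a linear bootstrap with weights $w$. We may assume that $\epsilon$ is below a small constant.

In the white-noise model, let $g(Z)=E_w\exp\{-(w^\top Z)^2/2\}$. The function $e^{-x^2/2}$ is a mixture of indicators of intervals. So $|g-2^{-1/2}|\le\rho^*$, and $\operatorname{Var}g\le\epsilon^2$. For any orthogonal projection $\Pi$, a Gaussian integration and the Cauchy–Schwarz inequality give

$$E\frac{|\Pi w|^2}{(1+|w|^2)^{3/2}}=-\operatorname{Cov}(g,Z^\top\Pi Z)\le\epsilon\sqrt{2\operatorname{rank}\Pi}.\tag{F.2}$$

Averaging over the data shows that $|w|Z_1$ is within $\epsilon$ of $N(0,1)$ on intervals. Hence $c\le|w|\le C$ with probability at least $3/4$.

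In model $0$, the quadrant in (F.1) has probability zero. Given $w\ne0$, the bootstrap statistic lies in it with probability $\pi^{-1}\arctan(|w|_{\mathcal L}/|w|)$. This quantity has mean at most $\epsilon$. By Markov's inequality, with probability at least $1/2$,

$$c\le|w|\le C\qquad\text{and}\qquad |w|_{\mathcal L}\le C_1\epsilon|w|.$$

Let $\Pi$ project onto the eigenvectors of $\mathcal L$ with eigenvalue at most $2C_1^2\epsilon^2$. Its rank is at most $(1+C\epsilon q)^d$. On the event above, $|\Pi w|^2\ge|w|^2/2$. So (F.2) gives $c\le\epsilon(1+C\epsilon q)^{d/2}$, and therefore $\epsilon\ge cq^{-d/(d+2)}$. □
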